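\documentclass{amsart}
\usepackage{amssymb, amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{thmcat}{Theorem~\ref{thm:category}}
\newtheorem*{thmmeas}{Theorem~\ref{thm:measure}}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\newtheorem*{formT}{Topological formulation}
\newtheorem*{formM}{Measure-theoretic formulation}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Seq}{\operatorname{Seq}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Leb}{\operatorname{Leb}}
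\newcommand{\HS}{\mathrm{HS}}

\title{Exactly when is magnitude generically continuous?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Katsumasa, Roff and Yoshinaga proved that magnitude preserves limits along generic straight lines in Gromov--Hausdorff space, and asked whether it does so along generic sequences. We answer this question for sequences of $n_k$-point spaces converging at rate $\eps_k$ to a finite space that has magnitude. The limit is preserved on a dense open set of sequences if and only if $(n_k)$ is bounded. Once the $n_k$ exceed a constant depending on the limit space, it is preserved for almost every sequence, in the sense of prevalence, if and only if $\sum n_k\eps_k<\infty$. We also obtain the optimal rate in Yoshinaga's theorem on the approximate continuity of magnitude. The similarity matrix of the limit is never assumed to be invertible.
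\end{abstract}

\maketitle

\section{Introduction}

The \emph{similarity matrix} of a finite metric space $X$ is $Z_X=(e^{-d(x,y)})_{x,y\in X}$, and a \emph{weighting} is a solution of $Z_Xw=\one$, where $\one$ is the all-ones vector. When there is a weighting, we say that $X$ \emph{has magnitude} $|X|=\one^\top w$. This number, defined by Leinster \cite{Lei}, does not depend on the choice of $w$. It serves as an effective count of the points of $X$, and its use in data analysis makes it important to know how it responds to small errors in the metric.

In the worst case it responds badly: Katsumasa, Roff and Yoshinaga showed that magnitude is discontinuous at every point of its domain in the Gromov--Hausdorff space of finite metric spaces \cite[Thm.~2.5]{KRY}. Continuity can be recovered on special classes, such as spaces with nonnegative weightings \cite{Hiy}, positive definite spaces with restricted cluster sizes \cite{So}, and finite subsets of a finite-dimensional positive definite normed space (\cite[Thm.~5.1]{Pen}; see also \cite{KL}).

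For unrestricted finite spaces, the known results concern generic behaviour. Suppose $Z_X$ is invertible. The main theorem of \cite{KRY}, which extends a result of \cite{RY} on the one-point space, states that magnitude converges to $|X|$ along a dense open set of straight lines to $X$ \cite[Thm.~4.1]{KRY}. More recently, Yoshinaga proved that magnitude is approximately continuous at $X$ once the number of points collapsing to each point of $X$ is fixed \cite[Cor.~4.5]{Yos}. (He proves the same for the total weight of each cluster, which we do not study.) That theorem gives no rate and, as noted in \cite[Rmk.~4.7]{Yos}, no uniform statement as the cardinality grows.

Question 1.1 of \cite{KRY} asks whether the theorem on lines extends to a space of all sequences. The choice of that space is left open there, and we make it as follows. We sort the sequences converging to $X$ by their \emph{type} $\tau$, which records the cardinalities $n_k$, the way the points cluster over $X$, and a rate of convergence $\eps_k$. Every convergent sequence has a type, after finitely many terms are dropped. The sequences of type $\tau$ form a convex subset $\Seq_\tau(X)$, with dense interior, of a Banach space, and the lines of \cite{KRY} appear as the constant elements.

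Call a sequence $(Y_k)$ \emph{good} if $|Y_k|$ is defined for large $k$ and converges to $|X|$, and \emph{bad} otherwise. There are two standard ways to say that good sequences are generic.

\begin{formT}
The good sequences contain a dense open subset of $\Seq_\tau(X)$.
\end{formT}

\begin{formM}
The bad sequences in $\Seq_\tau(X)$ form a shy set.
\end{formM}

Here a Borel subset of a Banach space is \emph{shy} if some compactly supported probability measure vanishes on all of its translates \cite{Chr,HSY}. In finite dimensions this means Lebesgue null, and no shy set has an interior point. The complement of a shy set is called \emph{prevalent}.

\subsection*{Summary of results}

We determine when each formulation holds. The two answers are different.

\begin{thmcat}
Let $X$ have magnitude. If $(n_k)$ is bounded, then $|Y_k|=|X|+O(\eps_k)$ on a dense open subset of $\Seq_\tau(X)$. If $(n_k)$ is unbounded, then on a dense $G_\delta$ subset the numbers $|Y_k|$ are dense in $\R$.
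\end{thmcat}

\begin{thmmeas}
Let $X$ have magnitude. If $\sum n_k\eps_k<\infty$, then the bad sequences in $\Seq_\tau(X)$ form a shy set. The converse holds whenever all the $n_k$ are at least a constant $n_0(X)$.
\end{thmmeas}

Behind the second theorem is a sharp stability estimate. Suppose an $n$-point space lies within $O(\eps)$ of $X$, and add a single random constant from $[0,\eps]$ to all its nonzero distances. Then its magnitude misses $|X|$ by more than $\delta$ with probability $O(n\eps/\delta)$ (Proposition~\ref{prop:upper}). No random perturbation of size $\eps$, chosen without seeing the space, has a better worst-case guarantee (Proposition~\ref{prop:lower}). Most of the work goes into this lower bound.

We also sharpen the two earlier theorems in their own settings. Theorem~\ref{thm:lines} shows that magnitude has a finite limit along a generic line to $X$ if and only if $X$ has magnitude. Theorem~\ref{thm:volume} shows that the $n$-point spaces whose magnitude misses $|X|$ by more than $\delta$ occupy a proportion $O(n^2\eps/\delta)$ of those within $\eps$ of $X$. The dependence on $\eps/\delta$ is optimal for each $n\ge n_0(X)$.

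\subsection*{Open questions}

Some lower bound on $n_k$ is needed in the converse half of Theorem~\ref{thm:measure}: if $n_k=\#X$ and $Z_X$ is invertible, every sequence is good. The bound our proof gives is very large.

\begin{question}
What is the least possible value of $n_0(X)$?
\end{question}

\begin{question}
What is the optimal dependence on $n$ in Theorem~\ref{thm:volume}?
\end{question}

\section{Sequences in Gromov--Hausdorff space}
\label{sec:sequences}

This section defines the spaces of sequences and records two formulae used throughout. We fix a nonempty metric space $X$ with $m$ points, and use the following notation.
\begin{itemize}
\item $[n]=\{1,\dots,n\}$, and $\Sym_n$ is the space of real symmetric $n\times n$ matrices with zero diagonal. The matrix $J\in\Sym_n$ has all off-diagonal entries $1$.
\item $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm, and $\|\cdot\|_\infty$ is the largest modulus of an entry. The entrywise product is written $\circ$.
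\item Given a surjection $f\colon[n]\to X$, we put $d_f(a,b)=d_X(f(a),f(b))$ and $Z_f=(e^{-d_f(a,b)})_{a,b}$.
\end{itemize}

\begin{definition}
A \emph{type} $\tau$ consists of surjections $f_k\colon[n_k]\to X$ and numbers $\eps_k\in(0,1]$, for $k\ge1$, with $\eps_k\to0$. Let $\mathcal E_\tau$ be the Banach space of sequences $C=(C_k)$, with $C_k\in\Sym_{n_k}$, for which the norm $\sup_k\|C_k\|_\infty$ is finite. The \emph{space of sequences of type $\tau$} is
\[
\Seq_\tau(X)=\{C\in\mathcal E_\tau \mid d_{f_k}+\eps_kC_k\text{ is a metric for every }k\}.
\]
We identify $C$ with the sequence of spaces $Y_k=([n_k],d_{f_k}+\eps_kC_k)$, which converges to $X$.
\end{definition}

\begin{example}
Let $Y_k\to X$ be any sequence of finite metric spaces. Once $2d_{GH}(Y_k,X)$ is less than every nonzero distance in $X$, an optimal correspondence is the graph of a surjection $f_k\colon Y_k\to X$, and $\|d_{Y_k}-d_{f_k}\|_\infty=2d_{GH}(Y_k,X)$. So a tail of $(Y_k)$ lies in some $\Seq_\tau(X)$, and any rate with $d_{GH}(Y_k,X)=O(\eps_k)$ may be used.
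\end{example}

\begin{example}
\label{ex:lines}
The \emph{line} from $Y=([n],d_Y)$ to $X$ along $f$ is the family $Y_{f,t}=([n],d_f+tC)$, $0<t\le1$, where $C=d_Y-d_f$ \cite[\S3]{KRY}. Sampling it at $t=\eps_k$ gives a constant element of $\mathcal E_\tau$. The \emph{space of lines to $X$} is the disjoint union, over $f$, of the cones of metrics $d_Y$ with their Euclidean topology, modulo relabelling. Thus, before relabelling, our topology restricts to that of \cite{KRY}.
\end{example}

A matrix in $\Sym_n$ whose off-diagonal entries lie in $[c,2c]$, with $c>0$, is a metric. This gives the following.

\begin{lemma}
\label{lem:metric}
If $d$ is a pseudometric on $[n]$, and the off-diagonal entries of $C\in\Sym_n$ lie in $[c,2c]$ for some $c>0$, then $d+C$ is a metric. \qed
\end{lemma}

Write $\mathbf J=(J,J,\dots)\in\mathcal E_\tau$. By the lemma, $\Seq_\tau(X)$ contains $\mathbf J$, and if it contains $C$ then it contains the closed ball of radius $\eta$ about $C+3\eta\mathbf J$ for every $\eta>0$. So it is convex with dense interior. It is also a $G_\delta$ subset of $\mathcal E_\tau$, hence a Baire space. The set of bad sequences is Borel, because magnitude is a semialgebraic function of the similarity matrix.

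For $Y=([n],d)$ and $c\ge0$, the \emph{shift} $Y^{+c}$ is the space $([n],d+cJ)$. Putting $s=e^c-1$, we have
\begin{equation}
\label{eq:shift}
Z_{Y^{+c}}=\frac{Z_Y+sI}{1+s},\qquad |Y^{+c}|=(1+s)\,\one^\top(Z_Y+sI)^{-1}\one,
\end{equation}
the inverse existing for all but finitely many $c$.

Now suppose $X$ has magnitude. Fix a weighting $w$ and let $W=\|w\|_1$. Then $W\ge1$ and $-W\le|X|\le W$. Given $f$, define $u\in\R^n$ by placing $w(x)$ at one point of each fibre $f^{-1}(x)$ and $0$ elsewhere, as in the proof of \cite[Thm.~3.5]{Yos}. Then $Z_fu=\one$ and $\one^\top u=|X|$. For any invertible symmetric matrix $Z$, substituting $\one=Zu+r$ gives
\begin{equation}
\label{eq:residual}
\one^\top Z^{-1}\one=|X|+u^\top r+r^\top Z^{-1}r,\qquad\text{where } r=\one-Zu.
\end{equation}
If $Z=Z_Y$ and $\|d_Y-d_f\|_\infty\le\eps$, then $r=(Z_f-Z_Y)u$ satisfies
\begin{equation}
\label{eq:rsmall}
\|r\|_\infty\le\eps W.
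\end{equation}
We write $\err(Y)$ for the absolute value of $|Y|-|X|$.

\section{Topological genericity is equivalent to bounded cardinality}
\label{sec:category}

By \eqref{eq:residual} and \eqref{eq:rsmall}, for fixed $n$ we have $\err(Y)=O(\eps)$ as soon as $\|Z_Y^{-1}\|=O(1/\eps)$. A small shift achieves this. When $n$ is large, on the other hand, a perturbation much smaller than $\eps$ can give $Y$ any magnitude at all. That perturbation comes from the next lemma.

\begin{lemma}
\label{lem:solve}
Let $v\in\{0,\pm1\}^n$ have $p\ge3$ nonzero entries. There is a linear map $S\colon\R^n\to\Sym_n$ such that $S(z)v=z$ and $\|S(z)\|_\infty\le4\|z\|_\infty/(p-2)$ for all $z$.
\end{lemma}

\begin{proof}
Let $V$ be the support of $v$. Put $\sigma=v^\top z/(2p-2)$ and $x_a=(v_az_a-\sigma)/(p-2)$ for $a\in V$, so that $\sum x_a=\sigma$ and $|\sigma|\le\|z\|_\infty$. Define $S(z)_{ab}=v_av_b(x_a+x_b)$ for distinct $a,b\in V$, define $S(z)_{ab}=S(z)_{ba}=z_av_b/p$ for $a\notin V$ and $b\in V$, and let the other entries vanish. For $a\in V$ we get $(S(z)v)_a=v_a((p-2)x_a+\sigma)=z_a$. The case $a\notin V$ and the bound are immediate.
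\end{proof}

\begin{theorem}
\label{thm:category}
Let $X$ have magnitude and let $\tau$ be a type.
\begin{enumerate}
\item If $(n_k)$ is bounded, then $\Seq_\tau(X)$ has a dense open subset on which every $Z_{Y_k}$ is invertible and $|Y_k|=|X|+O(\eps_k)$.
\item If $(n_k)$ is unbounded, then $\Seq_\tau(X)$ has a dense $G_\delta$ subset on which every $Z_{Y_k}$ is invertible and $\{|Y_k| : k\ge1\}$ is dense in $\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Suppose $n_k\le n$ for all $k$. Let $\sigma_k$ be the least modulus of an eigenvalue of $Z_{Y_k}$, and let $\mathcal U$ be the set of sequences with $\inf_k\sigma_k/\eps_k>0$. On $\mathcal U$ the conclusion follows from \eqref{eq:residual} and \eqref{eq:rsmall}. Each $\sigma_k/\eps_k$ is an $n$-Lipschitz function on $\Seq_\tau(X)$, so $\mathcal U$ is open.

Take any sequence $(Y_k)$ and $\eta\in(0,1)$. Since $-Z_{Y_k}$ has at most $n$ eigenvalues, some $s_k\in[0,\eta\eps_k]$ is at distance at least $\eta\eps_k/(4n)$ from all of them. Shift $Y_k$ by $\log(1+s_k)$. This moves the sequence by at most $\eta$, and by \eqref{eq:shift} the new sequence has $\sigma_k\ge\eta\eps_k/(8n)$. So $\mathcal U$ is dense.

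(2) For each $k$, invertibility of $Z_{Y_k}$ is an open condition, and it is dense by \eqref{eq:shift}. For a nonempty open interval $G$, let $\mathcal U_G$ be the open set of sequences such that, for some $k$, the matrix $Z_{Y_k}$ is invertible and $|Y_k|\in G$. By Baire's theorem it suffices to show that $\mathcal U_G$ is dense.

Let $C$ be an interior point of $\Seq_\tau(X)$, of norm at most $K$, and let $\eta>0$ be so small that the closed $\eta$-ball about $C$ lies in $\Seq_\tau(X)$. We will alter a single term, with $n_k$ large, and we drop the index $k$. Put $Z=Z_Y$.

Inside each fibre of $f$, arrange all but at most one of the points in disjoint pairs. Let $v=\sum\pm(e_a-e_b)$, summed over these pairs with independent uniform signs. Then $Z_fv=0$ and $\one^\top v=0$, and $v$ has at least $n-m$ nonzero entries. Each coordinate of $Zv=(Z-Z_f)v$ is a sum of at most $n/2$ independent symmetric terms bounded by $2K\eps$. By Hoeffding's inequality, its modulus exceeds $3K\eps\sqrt{n\log n}$ with probability at most $2n^{-9/4}$. So we can fix the signs so that $\|Zv\|_\infty\le3K\eps\sqrt{n\log n}$.

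Pick $\alpha\in G$, put $v_t=v+t\alpha e_1$, and take $S$ from Lemma~\ref{lem:solve}. The linear map $z\mapsto S(z)v_t$ tends to the identity as $t\to0$. Hence for small $t>0$ there is $\Delta_t\in\Sym_n$ with $\Delta_tv_t=t\one-Zv_t$, and $\Delta_t\to S(-Zv)$. Fix $t>0$ so small that
\[
\|\Delta_t\|_\infty\le\frac{13K\eps\sqrt{n\log n}}{n-m-2}.
\]
The entries of $Z$ are at least $e^{-\diam X-K}$. So, if $n$ was chosen large enough, $Z+\Delta_t=(e^{-d'(a,b)})$ for some $d'\in\Sym_n$ with $\|d'-d_Y\|_\infty\le\eta\eps/2$. By the choice of $\eta$, $Y'=([n],d')$ is a metric space. It has the weighting $w'=v_t/t$, so $|Y'|=\alpha$. As $s\downarrow0$,
\[
\one^\top(Z_{Y'}+sI)^{-1}\one=w'^\top Z_{Y'}(Z_{Y'}+sI)^{-1}Z_{Y'}w'\longrightarrow w'^\top Z_{Y'}w'=\alpha .
\]
By \eqref{eq:shift}, a sufficiently small shift of $Y'$ therefore has invertible similarity matrix and magnitude in $G$. Substituting it for $Y$ gives a point of $\mathcal U_G$ within $\eta$ of $C$.
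\end{proof}

The same formulae identify the exact hypothesis needed in \cite[Thm.~4.1]{KRY}.

\begin{theorem}
\label{thm:lines}
Let $X$ be any nonempty finite metric space. The space of lines to $X$ has a dense open subset on which the following holds as $t\to0$. If $X$ has magnitude, then $|Y_{f,t}|=|X|+O(t)$. If not, then $t|Y_{f,t}|$ has a nonzero limit.
\end{theorem}

\begin{proof}
In the notation of Example~\ref{ex:lines}, the similarity matrix of $Y_{f,t}$ is $Z_t=Z_f-tZ_f\circ C+O(t^2)$. Let $Q(C)$ be the compression of $-Z_f\circ C$ to $\ker Z_f$. It is linear in $C$, and $Q(J)$ is the identity because $-Z_f\circ J=I-Z_f$. So $\det Q(C)$ is a nonzero polynomial. Where it does not vanish, block inversion with respect to $\operatorname{im}Z_f\oplus\ker Z_f$ gives $tZ_t^{-1}\to0\oplus Q(C)^{-1}$.

If $X$ has magnitude, the claim for such $C$ follows from \eqref{eq:residual} and \eqref{eq:rsmall}. If not, then $\one\notin\operatorname{im}Z_f$, so the projection $\pi$ of $\one$ to $\ker Z_f$ is nonzero. Then $t|Y_{f,t}|\to\pi^\top Q(C)^{-1}\pi$, a rational function of $C$ that is nonzero at $J$. In both cases the conclusion holds off the zero set of a nonzero polynomial, hence on a dense open subset of each cone of metrics. The quotient by relabelling is a continuous open surjection, so it preserves dense open sets.
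\end{proof}

\begin{example}
Both cases occur with $Z_X$ singular. The complete bipartite graph $K_{3,3}$ with edges of length $\log2$ has singular similarity matrix and the constant weighting $1/3$. The graph $K_{3,2}$ with edges of length $\log\sqrt2$ has no weighting \cite[Ex.~2.2.7]{Lei}.
\end{example}

\section{Prevalence is governed by the series $\sum n_k\eps_k$}
\label{sec:measure}

We turn to the measure-theoretic formulation. From now on, $X$ has magnitude.

\begin{theorem}
\label{thm:measure}
There is an integer $n_0=n_0(X)$ such that the following hold for every type $\tau$.
\begin{enumerate}
\item If $\sum n_k\eps_k<\infty$, then the set of bad sequences in $\Seq_\tau(X)$ is shy.
\item If $\sum n_k\eps_k=\infty$ and $n_k\ge n_0$ for all $k$, then it is not shy. Indeed, the set of sequences for which every $Z_{Y_k}$ is invertible and $(|Y_k|)$ is unbounded is not shy.
\end{enumerate}
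\end{theorem}

The theorem rests on a pair of matching estimates. We state them, deduce the theorem, and then prove them.

\begin{proposition}
\label{prop:upper}
Let $f\colon[n]\to X$ be a surjection and let $Y=([n],d)$ be a metric space with $\|d-d_f\|_\infty\le\eps\le1$. For every $\delta>0$,
\[
\Leb\{c\in[0,\eps] : \err(Y^{+c})>\delta\}\le500\,W^2n\eps^2/\delta.
\]
\end{proposition}

\begin{proposition}
\label{prop:lower}
There are positive constants $n_0,\eps_0,c_0,K_0$, depending only on $X$, with the following property. Let $n\ge n_0$ and $0<\eps\le\eps_0$, and let $f\colon[n]\to X$ be a surjection. Then there is a random matrix $C\in\Sym_n$, with $\|C\|_\infty\le K_0$, such that for every fixed $N\in\Sym_n$ with $\|N\|_\infty\le1$:
\begin{enumerate}
\item $Y=([n],d_f+\eps(C+N))$ is a metric space, and $Z_Y$ is almost surely invertible;
\item $\mathbb P(\err(Y)>\delta)\ge c_0\min\{1,n\eps/\delta\}$ for every $\delta>0$.
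\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:measure}]
(1) Let $C\in\Seq_\tau(X)$ have norm at most $K$, where $K\ge1$. For large $k$, Proposition~\ref{prop:upper} with $\eps=K\eps_k$ gives
\[
\Leb\{c\in[0,1]:\err(Y_k^{+c\eps_k})>\delta\}\le500\,W^2K^2n_k\eps_k/\delta.
\]
By the Borel--Cantelli lemma, applied for $\delta=1,\frac12,\frac13,\dots$, the sequence $C+c\mathbf J$ is good for almost every $c\in[0,1]$. The intersection of $\Seq_\tau(X)$ with an affine line parallel to $\mathbf J$ is a countable union of segments of this form. So the uniform measure on $\{c\mathbf J:0\le c\le1\}$ vanishes on every translate of the bad set.

(2) Let $\mathcal B$ be the second set in the statement. Choose the matrices $C_k$ independently, as in Proposition~\ref{prop:lower} when $\eps_k\le\eps_0$. For the finitely many other $k$, let $C_k=c_kJ$ with $c_k$ uniform in $[3,4]$. Fix $N$ in the closed unit ball of $\mathcal E_\tau$. Then $C+N\in\Seq_\tau(X)$, and almost surely all its similarity matrices are invertible. For each positive integer $\delta$, the events $\err(Y_k)>\delta$ are independent and their probabilities have infinite sum. By the second Borel--Cantelli lemma, $C+N\in\mathcal B$ almost surely.

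Let $\mu$ be any compactly supported probability measure on $\mathcal E_\tau$. Some closed unit ball, with centre $N_0$ say, has positive measure. Membership of $\mathcal B$ is measurable with respect to the coordinates, so Fubini's theorem applies. It yields a value of $C$ such that $C+N-N_0\in\mathcal B$ for $\mu$-almost every $N$ in that ball. Thus $\mu(\mathcal B-C+N_0)>0$, and $\mathcal B$ is not shy.
\end{proof}

By \eqref{eq:shift} and the spectral theorem, shifting a space leads to functions of the form
\begin{equation}
\label{eq:stieltjes}
F(s)=\sum_j\frac{\mu_j}{s-s_j}\qquad(\mu_j>0,\ s_j\in\R),
\end{equation}
with finitely many terms. Boole's identity \cite{Boo} states that $\Leb\{s\in\R:|F(s)|>t\}=2\sum_j\mu_j/t$ for $t>0$. In particular, for a real symmetric matrix $Z$ and a real vector $x$,
\begin{equation}
\label{eq:boole}
\Leb\{s\in\R:|x^\top(Z+sI)^{-1}x|>t\}=2\|x\|^2/t.
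\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We may assume $\delta\ge22\eps W^2$, since otherwise the bound exceeds $\eps$. Put $s=e^c-1\in[0,2\eps]$, $r=\one-Z_Yu$ and $Q_s(x)=x^\top(Z_Y+sI)^{-1}x$. Applying \eqref{eq:residual} to $Z_Y+sI$, and using \eqref{eq:shift} and \eqref{eq:rsmall}, gives
\[
\err(Y^{+c})\le sW+3\bigl(|u^\top(r-su)|+|Q_s(r-su)|\bigr)\le11\eps W^2+3|Q_s(r-su)|.
\]
With $\lambda=s/(2\eps)\in[0,1]$, we have
\[
Q_s(r-su)=(1-\lambda)Q_s(r)+\lambda Q_s(r-2\eps u)-\lambda(1-\lambda)Q_s(2\eps u).
\]
So if $\err(Y^{+c})>\delta$, then $|Q_s(x)|>2\delta/15$ for one of the three vectors $x=r$, $r-2\eps u$, $2\eps u$. These do not depend on $s$, and each has norm at most $3\eps W\sqrt n$. By \eqref{eq:boole}, the set of such $s$ has measure at most $405\,W^2n\eps^2/\delta$. The same bound holds for $c$, since $ds/dc\ge1$.
\end{proof}

For the lower bound we will arrange that magnitude, as a function of the shift, has poles of total residue at least of order $n\eps^2$ in a window of length $O(\eps)$. The difficulty is that the window must be chosen without knowing $N$, and $\eps N$ may have operator norm of order $n\eps$. Four lemmas are needed. The first is a local converse to Boole's identity; for related estimates see \cite{PSZ}.

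\begin{lemma}
\label{lem:local}
Let $F$ be as in \eqref{eq:stieltjes}, let $G$ be a compact interval of length $\ell$, and let $\mu$ be the sum of those $\mu_j$ for which $s_j$ lies in the closed middle third of $G$. For all $\alpha\in\R$ and $t>0$,
\[
\Leb\{s\in G:|F(s)-\alpha|>t\}\ge\min\{\ell/3,\ \mu/(40t)\}.
\]
\end{lemma}

\begin{proof}
Let $\Omega=\{s\in\R:|F(s)-\alpha|>t\}$ and suppose $\Leb(\Omega\cap G)<\ell/3$. Let $x$ be a pole in the middle third. As $\Omega$ contains a punctured neighbourhood of $x$, the intermediate value theorem gives $\rho\in(0,\ell/3)$ such that $\Omega$ occupies exactly half of $[x-\rho,x+\rho]\subseteq G$.

The function $F$ maps the upper half-plane into the lower one. Let $\omega(z)$ be the harmonic measure of $[\alpha-t,\alpha+t]$ seen from $F(z)$, so that $\omega(z)\le2t/(\pi|\operatorname{Im}F(z)|)$. The function $\omega$ is bounded and harmonic, and off a finite set its boundary values are the indicator of $\R\setminus\Omega$. So it is the Poisson integral of that indicator, whence $\omega(x+i\rho)\ge1/(2\pi)$. It follows that
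\[
4t\ge|\operatorname{Im}F(x+i\rho)|=\sum_j\frac{\mu_j\rho}{(x-s_j)^2+\rho^2}\ge\frac1{10\rho}\sum_{|s_j-x|\le3\rho}\mu_j .
\]
From the finitely many intervals $[x-\rho,x+\rho]$, select a disjoint family whose triples cover all of them. Summing over this family gives $\mu\le40t\sum\rho\le40t\Leb(\Omega\cap G)$.
\end{proof}

Next, fix a partition $[n]=V_1\sqcup V_2$, and call a matrix \emph{bipartite} if it vanishes on $V_1\times V_1$ and $V_2\times V_2$. Let $D$ be a diagonal matrix of independent uniform signs. We estimate a random determinant by expanding it in minors and computing second moments, a method used for matrices with independent entries by Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG}.

\begin{lemma}
\label{lem:det}
Let $B=B_1+B_2+iB_3$, where the $B_j$ are real $n\times n$ matrices, $B_1$ is supported on $V_1\times V_2$, $B_2$ is supported on $V_2\times V_1$, and $B_3$ is positive semidefinite. Suppose that $\|B_1\|_{\HS}$, $\|B_2\|_{\HS}$ and $\operatorname{tr}B_3$ are at most $\beta\le1/240$. If $\|N\|_\infty\le2$, then
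\[
\|\det(I+BDND)-1\|_{L^2}\le240\beta .
\]
\end{lemma}

\begin{proof}
Write $D^S=\prod_{a\in S}D_{aa}$; these monomials are orthonormal in $L^2$. By the Cauchy--Binet formula, the determinant is $1+\sum_{k\ge1}\Delta_k$, where
\[
\Delta_k=\sum_{\#S=\#T=k}\det B_{S,T}\,\det N_{T,S}\,D^SD^T .
\]
Hadamard's inequality gives $|\det N_{T,S}|\le2^kk^{k/2}$. By multilinearity and Laplace expansion,
\[
|\det B_{S,T}|\le\sum\prod_{j=1}^3|\det(B_j)_{S_j,T_j}|,
\]
summed over decompositions $S=S_1\sqcup S_2\sqcup S_3$ and $T=T_1\sqcup T_2\sqcup T_3$ with $\#S_j=\#T_j$. Put $b_S=\prod_{a\in S}(B_3)_{aa}^{1/2}$. Since $B_3$ is a Gram matrix, $|\det(B_3)_{S,T}|\le b_Sb_T$. Define
\[
P_{j,l}=\sum_{\#S=\#T=l}|\det(B_j)_{S,T}|\,D^SD^T\quad(j=1,2),\qquad Q_l=\sum_{\#S=l}b_SD^S .
\]
All their coefficients are nonnegative. Hence the coefficient of each monomial in $\Delta_k$ is at most, in modulus, its coefficient in
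\[
2^kk^{k/2}\sum_{k_1+k_2+k_3=k}P_{1,k_1}P_{2,k_2}Q_{k_3}^2,
\]
and so the $L^2$ norm of this polynomial bounds that of $\Delta_k$.

The nonzero terms of $P_{j,l}$ have $S$ and $T$ on prescribed, opposite sides of the partition, so their monomials are distinct. Therefore $\|P_{j,l}\|_{L^2}^2$ is the sum of the squared $l\times l$ minors of $B_j$. This is the $l$th elementary symmetric function of the squared singular values, and is at most $\beta^{2l}/l!$. Likewise $\|Q_l\|_{L^2}^2\le\beta^l/l!$. Bonami's inequality \cite[Thm.~9.21]{OD} states that $\|P\|_{L^8}\le7^{l/2}\|P\|_{L^2}$ for a real polynomial $P$ of degree at most $l$ in independent uniform signs. Together with H\"older's inequality for four factors, it gives
\[
\|P_{1,k_1}P_{2,k_2}Q_{k_3}^2\|_{L^2}\le\frac{(7\beta)^k}{\sqrt{k_1!\,k_2!\,k_3!}}\le\frac{(7\sqrt3\,\beta)^k}{\sqrt{k!}}.
\]
There are at most $3^k$ triples $(k_1,k_2,k_3)$, and $k^k\le e^kk!$. So $\|\Delta_k\|_{L^2}\le(42\sqrt{3e}\,\beta)^k\le(120\beta)^k$. Now sum over $k\ge1$.
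\end{proof}

It follows that, after random sign changes, the zero eigenvalues of a bipartite matrix with a large spectral gap are likely to move only a bounded distance under a perturbation with bounded entries.

\begin{lemma}
\label{lem:kernel}
Given $\theta>0$ and $q\ge1$, the following holds for all sufficiently large $K$, uniformly in $n$. Let $A\in\Sym_n$ be bipartite, with $\dim\ker A=q$ and all nonzero eigenvalues of modulus at least $K\sqrt n$. Let $N\in\Sym_n$ satisfy $\|N\|_\infty\le2$, and let $\Pi$ be the spectral projection of $DAD+N$ for $[-K,K]$. Then, with probability at least $1/2$, every unit vector $\varphi\in\ker(DAD)$ satisfies $\|\varphi-\Pi\varphi\|\le\theta$.
\end{lemma}

\begin{proof}
Conjugating by $D$, we may instead take $\varphi\in\ker A$ and let $\Pi$ be the spectral projection of $M=A+DND$. Fix a unit vector $\varphi\in\ker A$, and put
\begin{align*}
B&=(A-iKI)^{-1}=A(A^2+K^2I)^{-1}+iK(A^2+K^2I)^{-1},\\
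B'&=(A-iKI-iK\varphi\varphi^\top)^{-1}=B-\tfrac{i}{2K}\varphi\varphi^\top .
\end{align*}
Their common real part is bipartite, with Hilbert--Schmidt norm at most $1/K$. Their imaginary parts are positive semidefinite, with trace at most $(q+1)/K$. So Lemma~\ref{lem:det} applies to both, with $\beta=(q+1)/K$. Since $\det B=2\det B'$,
\[
1-iK\varphi^\top(M-iKI)^{-1}\varphi=\frac{\det(M-iKI-iK\varphi\varphi^\top)}{\det(M-iKI)}=2\,\frac{\det(I+B'DND)}{\det(I+BDND)}.
\]
As $K\to\infty$ the right side tends to $2$ in probability, uniformly in $n$, $A$, $N$ and $\varphi$. The real part of the left side is
\[
2-\varphi^\top M^2(M^2+K^2I)^{-1}\varphi\le2-\tfrac12\|\varphi-\Pi\varphi\|^2 .
\]
So, for large $K$, we have $\|\varphi-\Pi\varphi\|\le\theta/\sqrt q$ with probability at least $1-1/(2q)$. Apply this to each vector of an orthonormal basis of $\ker A$.
\end{proof}

To use this lemma we need a nearly orthogonal matrix with bounded entries; compare the approximately Hadamard matrices of Dong and Rudelson \cite{DR}. Adding $\eps N$ to a metric multiplies its similarity matrix entrywise, so near-orthogonality must also survive an unknown entrywise multiplier.

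\begin{lemma}
\label{lem:haar}
For each $\theta\in(0,1)$ there are $R\ge1$ and $p_0$ with the following property. Let $p\ge p_0$, let $O$ be a Haar-distributed $p\times p$ orthogonal matrix, and let $H_{ab}=\chi(\sqrt p\,O_{ab})$, where $\chi(x)=\max\{-R,\min\{R,x\}\}$. For every fixed real matrix $T$ with $|T_{ab}-1|\le1/R$ for all $a,b$,
\[
\mathbb P\bigl(\|T\circ H-\sqrt p\,O\|\le\theta\sqrt p\bigr)\ge1/2 .
\]
\end{lemma}

\begin{proof}
Put $M=T\circ H-\sqrt p\,O$. Then $M_{ab}=\psi_{ab}(\sqrt p\,O_{ab})$, where $\psi_{ab}$ is odd, $1$-Lipschitz on $\R$, and $(1/R)$-Lipschitz on $[-R,R]$. Let $\|x\|,\|y\|\le1$. The function $O\mapsto x^\top My$ has mean zero on each component of the orthogonal group, because changing the signs of two rows shows that each $O_{ab}$ is symmetrically distributed there.

On either component, a function that is $L$-Lipschitz for the Hilbert--Schmidt metric deviates from its mean by more than $t$ with probability at most $2e^{-(p-2)t^2/(24L^2)}$ \cite[Thm.~5.17]{Mec}. So if $p\ge4$ and $x^\top My$ is $\kappa\sqrt p$-Lipschitz, then
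\begin{equation}
\label{eq:conc}
\mathbb P\bigl(|x^\top My|>\theta\sqrt p/8\bigr)\le2\exp\bigl(-\theta^2p/(3072\kappa^2)\bigr).
\end{equation}
By Cauchy--Schwarz we can always take $\kappa=1$. Given two orthogonal matrices, each row and each column has at most $2p/R^2$ positions at which one of them has an entry of modulus greater than $R/\sqrt p$. So if $\|x\|_\infty$ or $\|y\|_\infty$ is at most $(\alpha p)^{-1/2}$, Cauchy--Schwarz allows $\kappa=(1+\sqrt{2/\alpha})/R$.

We finish with the standard splitting of vectors into sparse and flat parts. The unit sphere in $\R^k$ has a $\frac14$-net of size at most $9^k$, and the norm of a $k\times k$ matrix is at most twice the maximum of its bilinear form on such a net \cite[\S\S4.2, 4.4]{Ver}. Let $k=\lceil\alpha p\rceil$. By \eqref{eq:conc} with $\kappa=1$, all $k\times k$ submatrices of $M$ have norm at most $\theta\sqrt p/4$, except with probability at most $2\binom pk^281^ke^{-\theta^2p/3072}$. Fix $\alpha>0$ so small that this tends to $0$ as $p\to\infty$.

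For $x,y$ in a $\frac14$-net of the unit sphere of $\R^p$, write $x=x'+x''$ and $y=y'+y''$, where $x'$ and $y'$ retain the $k$ coordinates of largest modulus. Then $\|x''\|_\infty,\|y''\|_\infty\le(\alpha p)^{-1/2}$, and
\[
x^\top My=x'^\top My'+x'^\top My''+x''^\top My .
\]
If $R$ is large enough, \eqref{eq:conc} and a union bound over at most $81^p$ pairs show that, with probability tending to $1$, the last two terms always have modulus at most $\theta\sqrt p/8$. On the intersection of the two events, $\|M\|\le\theta\sqrt p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $\theta=(16000\,W\sqrt{m+2})^{-1}$. Take $R$ and $p_0$ from Lemma~\ref{lem:haar}, and take $K\ge1$ for which Lemma~\ref{lem:kernel} holds with both $q=m+1$ and $q=m+2$. Set
\[
\gamma=KR,\qquad L=1+4\gamma R+10\gamma e^{\diam X},\qquad\Lambda=12L/\theta,
\]
and let $K_0=2\Lambda$, $\eps_0=\Lambda^{-4}$ and $n_0=\lceil\max\{\Lambda^4,2p_0\}\rceil$. Choose $q\in\{m+1,m+2\}$ so that $p=(n+q)/2$ is an integer. Since $qR^2\le\Lambda^2$, these choices ensure
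\begin{equation}
\label{eq:small}
3\eps\gamma R\le\theta,\qquad \frac{\Lambda qR^2}{p}\le1,\qquad\frac{qR^2}{p}(2\eps n+1)\le\theta,\qquad R\le\Lambda\le\sqrt n .
\end{equation}

\emph{Step 1: the construction.} Partition $[n]$ into $V_1$, of size $p$, and $V_2$, of size $p-q$. Choose independently a Haar orthogonal $p\times p$ matrix $O$, a uniform index $j\in[q]$, and a uniform number $s$ in the interval $G=[\eps\Lambda/2,\,3\eps\Lambda/2]$. Let $H$ be as in Lemma~\ref{lem:haar}. Regard its first $p-q$ columns as a $V_1\times V_2$ matrix $H'$, and its last $q$ columns as vectors $h_1,\dots,h_q\in\R^n$ supported on $V_1$. Put
\[
A=4K\begin{pmatrix}0&H'\\H'^\top&0\end{pmatrix},\qquad P=\frac1p\sum_{l=1}^qh_lh_l^\top,\qquad y=\one+\eps\gamma h_j .
\]
Let $P^\circ$ be $P$ with its diagonal set to zero, and let $S=A-\Lambda P^\circ$. We have $\|P\|_\infty\le qR^2/p$, so $\|S\|_\infty\le5\gamma$ by \eqref{eq:small}. Define $C\in\Sym_n$ by
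\[
e^{-\eps C_{ab}}=\frac{1+\eps S_{ab}\,e^{d_f(a,b)}}{(1+s)\,y_ay_b}\qquad(a\ne b).
\]

Now fix $N$. Let $c=\eps^{-1}\log(1+s)$, so that $3L\le\Lambda/4\le c\le3\Lambda/2$. Using $|\log(1+x)|\le2|x|$ for $|x|\le\frac12$, we find that the off-diagonal entries of $C$ and of $C+N$ lie in $[c-L,c+L]$. So $\|C\|_\infty\le K_0$, and $Y$ is a metric space by Lemma~\ref{lem:metric}.

Put $T=(e^{-\eps N_{ab}})_{a,b}$, so that $|T_{ab}-1|\le2\eps\le1/R$. Put $E=\diag(y)$, so that $\|E\|,\|E^{-1}\|\le2$ and $\|E^2-I\|\le3\eps\gamma R\le\theta$. Define
\[
Z_1=T\circ(Z_f+\eps S)+E^2-I,\qquad Z_2=E^{-1}Z_1E^{-1}.
\]
These matrices do not depend on $s$, and comparing entries shows that
\begin{equation}
\label{eq:ZY}
Z_Y=(Z_2+sI)/(1+s).
\end{equation}
In particular $Z_Y$ is almost surely invertible, which proves (1).

Let $A'=T\circ A$, $N'=\eps^{-1}(T\circ Z_f-Z_f)$ and $M=A'+N'$. The matrix $N'\in\Sym_n$ is not random, and $\|N'\|_\infty\le2$. By \eqref{eq:small}, $\|T\circ P^\circ-P\|\le\|P\|_\infty(2\eps n+1)\le\theta$. Since $3\gamma R\le\theta\Lambda$, it follows that
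\begin{equation}
\label{eq:Z1}
\|Z_1-(Z_f+\eps M-\eps\Lambda P)\|\le2\theta\Lambda\eps .
\end{equation}

\emph{Step 2: an approximate eigenvector.} Extend the $V_1\times V_2$ block of $T$ by $q$ columns of ones, to get a $p\times p$ matrix $\widehat T$. By Lemma~\ref{lem:haar}, with probability at least $1/2$,
\begin{equation}
\label{eq:event}
\|\widehat T\circ H-\sqrt p\,O\|\le\theta\sqrt p .
\end{equation}
On this event, all $p-q$ singular values of the $V_1\times V_2$ block of $A'$ are at least $4K(1-\theta)\sqrt p\ge K\sqrt n$. So $\ker A'$ has dimension $q$ and consists of vectors supported on $V_1$, and $A'$ satisfies the hypotheses of Lemma~\ref{lem:kernel}. Let $P_0$ be the orthogonal projection of $\R^n$ onto the span of the last $q$ columns of $O$, regarded as vectors supported on $V_1$. The last $q$ columns of \eqref{eq:event} give $\|P-P_0\|\le3\theta$. The other columns give $\|\varphi-P_0\varphi\|\le\theta$ for every unit vector $\varphi\in\ker A'$.

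For a sign matrix $D=D_1\oplus D_2$, the substitution $O\mapsto D_1O(D_2\oplus I_q)$ preserves Haar measure and the event \eqref{eq:event}, and it replaces $A'$ by $DA'D$. We may therefore apply Lemma~\ref{lem:kernel} to $A'$ and $N'$. With probability at least $1/4$, the event \eqref{eq:event} occurs and the spectral projection $\Pi$ of $M$ for $[-K,K]$ moves each unit vector of $\ker A'$ by at most $\theta$. Fix such an $O$.

Since $q>m$, there is a unit vector $\varphi\in\ker A'$ such that $v=\Pi\varphi$ sums to zero on each fibre of $f$. Then $\|v-P_0v\|\le2\theta$, and so
\[
Z_fv=0,\quad\one^\top v=0,\quad1-\theta\le\|v\|\le1,\quad\|Mv\|\le K\le\theta\Lambda,\quad\|Pv-v\|\le5\theta .
\]
It follows that $v^\top Pv\ge1-7\theta\ge\frac12$, so $(h_l^\top v)^2\ge p/(2q)\ge n/(4q)$ for some $l$. The vector $v$ was chosen without reference to $j$, so with probability at least $1/q$ the index $j$ has this property. Fix such a $j$, and put $v'=Ev$. Then $\|v'\|\le2$ and
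\begin{equation}
\label{eq:signal}
|\one^\top v'|=|y^\top v|\ge\frac{\eps\gamma\sqrt n}{2\sqrt q}.
\end{equation}
By \eqref{eq:Z1}, $\|(Z_1+\eps\Lambda I)v\|\le8\theta\Lambda\eps$. Hence
\begin{equation}
\label{eq:approx}
\|(Z_2+\eps\Lambda I)v'\|=\bigl\|E^{-1}\bigl((Z_1+\eps\Lambda I)v+\eps\Lambda(E^2-I)v\bigr)\bigr\|\le18\theta\Lambda\eps .
\end{equation}

\emph{Step 3: the residues.} Let $\Pi'$ be the spectral projection of $Z_2$ for the eigenvalues within $\eps\Lambda/6$ of $-\eps\Lambda$, and put $z=v'-\Pi'v'$. The bound \eqref{eq:approx} also holds with $z$ in place of $v'$, so $\|z\|\le108\theta$ and $\|Z_2z\|\le126\theta\Lambda\eps$. We show that $z$ accounts for at most half of the lower bound in \eqref{eq:signal}. Since $Z_fu=\one$,
\[
y-Z_1u=\eps\gamma h_j-\eps(N'+T\circ S)u-(E^2-I)u .
\]
Here $\|h_j\|\le\sqrt n$ and $\|N'+T\circ S\|_\infty\le12\gamma$, and the last term has norm at most $3\eps\gamma RW$. So $\|y-Z_1u\|\le16\eps\gamma W\sqrt n$. Writing $\one=Z_2Eu+E^{-1}(y-Z_1u)$, we obtain
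\[
|\one^\top z|\le2W\cdot126\theta\Lambda\eps+32\eps\gamma W\sqrt n\cdot108\theta\le4000\,\theta W\eps\gamma\sqrt n\le\frac{\eps\gamma\sqrt n}{4\sqrt q}.
\]
Together with \eqref{eq:signal}, this gives $|(\Pi'\one)^\top v'|\ge\eps\gamma\sqrt n/(4\sqrt q)$. Therefore
\begin{equation}
\label{eq:mass}
\|\Pi'\one\|^2\ge\frac{n\eps^2}{64q}.
\end{equation}
We have shown that \eqref{eq:mass} holds with probability at least $1/(4q)$ over $(O,j)$.

\emph{Step 4: the shift.} The function $F(s)=\one^\top(Z_2+sI)^{-1}\one$ has the form \eqref{eq:stieltjes}, and its residues in the middle third of $G$ sum to $\|\Pi'\one\|^2$. By \eqref{eq:ZY}, $|Y|=(1+s)F(s)$. So $\err(Y)>\delta$ whenever $F(s)$ differs from $|X|$ by more than $t=\delta+2\eps\Lambda W$. Lemma~\ref{lem:local} and \eqref{eq:mass} now give
\[
\mathbb P(\err(Y)>\delta)\ge\frac1{4q}\min\Bigl\{\frac13,\ \frac{n\eps}{2560\,q\Lambda t}\Bigr\}.
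\]
Since $t\le(1+2\Lambda W)\max\{\delta,\eps\}$, this proves (2).
\end{proof}

\section{Magnitude is approximately continuous at a linear rate}
\label{sec:volume}

Finally we consider Lebesgue measure on a single stratum, the setting of \cite{Yos}. For $n\ge2$ and a surjection $f\colon[n]\to X$, let $B_f(\eps)\subset\Sym_n$ be the convex set of metrics $d$ with $\|d-d_f\|_\infty\le\eps$. For small $\eps$, and up to labelling, this is the Gromov--Hausdorff ball of radius $\eps/2$ about $X$ among spaces with the cluster sizes of $f$ \cite[Lem.~4.2]{Yos}. Almost every such metric has invertible similarity matrix. Let $\rho_f(\eps,\delta)$ be the proportion of $B_f(\eps)$, by volume, on which $\err>\delta$. Yoshinaga's theorem on magnitude says that $\rho_f(\eps,\delta)\to0$ as $\eps\to0$, for fixed $f$ and $\delta$, when $Z_X$ is invertible.

\begin{theorem}
\label{thm:volume}
Let $X$ have magnitude. For all $f$, all $\eps\in(0,1]$ and all $\delta>0$,
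\[
\rho_f(\eps,\delta)\le44\,e^{\diam X}\,W^2\,\frac{n^2\eps}{\delta}.
\]
If $n\ge n_0$ and $\eps\le\eps_0$, then $\rho_f(\eps,\delta)\ge c\min\{1,\eps/\delta\}$, where $c>0$ depends only on $X$ and $n$.
\end{theorem}

\begin{proof}
Write $B=B_f(\eps)$ and $\nu=\binom n2$. For $a<b$, let $V_{ab}$ be the $(\nu-1)$-dimensional volume of the projection of $B$ along the coordinate $d(a,b)$. By Lemma~\ref{lem:metric}, $B$ contains the cube $Q=d_f+[\eps/2,\eps]^\nu$, so $B+tQ\subseteq(1+t)B$ for $t>0$. Adding the edges of $tQ$ to $B$ one at a time gives $\vol(B+tQ)\ge\vol B+\frac{t\eps}2\sum V_{ab}$. Letting $t\to0$, we obtain
\begin{equation}
\label{eq:proj}
\sum_{a<b}V_{ab}\le\frac{2\nu}{\eps}\vol B\le\frac{n^2}{\eps}\vol B .
\end{equation}

For the upper bound we may assume $\delta\ge2\eps W$. Let $\Omega\subseteq B$ be the set where $Z_Y$ is invertible and $\err(Y)>\delta$, and let $v=Z_Y^{-1}\one$ there. Since $|Y|-|X|=v^\top(\one-Z_Yu)$, the bound \eqref{eq:rsmall} gives $\err(Y)\le\eps W\|v\|_1$. In particular $\|v\|_1\ge2$. The weighting equations imply $|v_a|\le1+\sum_{b\ne a}|v_b|$, so $\sum_{b\ne a}|v_b|\ge\|v\|_1/4$ for every $a$. The derivative of $|Y|$ with respect to $d(a,b)$ is $2v_av_be^{-d(a,b)}$. Hence on $\Omega$ the function $g=1/(|Y|-|X|)$ satisfies
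\begin{equation}
\label{eq:grad}
\sum_{a<b}|\partial_{ab}g|\ge\frac{e^{-\diam X-1}\|v\|_1^2}{4\err(Y)^2}\ge\frac{e^{-\diam X-1}}{4\eps^2W^2}.
\end{equation}

On a line in the direction of the coordinate $d(a,b)$, Cramer's rule expresses $g$ as a ratio of polynomials of degree at most two in $e^{-d(a,b)}$. So on that line $g$ is constant or takes each value at most twice. As $|g|<1/\delta$ on $\Omega$, it follows that $\int_\Omega|\partial_{ab}g|\le4V_{ab}/\delta$. Summing, and using \eqref{eq:proj} and \eqref{eq:grad}, gives
\[
\vol\Omega\le16\,e^{\diam X+1}\,W^2\,\frac{n^2\eps}{\delta}\vol B,
\]
and $16e<44$.

For the lower bound, apply Proposition~\ref{prop:lower} with $\eps'=\eps/(K_0+1)$ in place of $\eps$, and average over $N$ in the cube $\|N\|_\infty\le1$. By Fubini's theorem there is a value of $C$ such that $\err>\delta$ on a proportion at least $c_0\min\{1,n\eps'/\delta\}$ of the cube $\{d_f+\eps'(C+N):\|N\|_\infty\le1\}$. This cube lies in $B$ and has volume $(2\eps')^\nu$, while $\vol B\le(2\eps)^\nu$.
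\end{proof}

\end{document}
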